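# Low-Dimensional Convex Constraints and Extended Formulations for Clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman and Moitra proved that a linear extended formulation that approximates clique within a factor $\rho$, for all graphs with vertices in $[n]$ at once, needs $2^{\Omega(n/\rho)}$ inequalities. We prove the same bound, in the same encoding, when each inequality may be replaced by an *arbitrary convex constraint* on at most $c(n/\rho)^2/\log^4 n$ linear forms, for a constant $c>0$. This dimension is optimal up to the polylogarithmic factor, because $O(n^2)$ convex constraints of dimension $O((n/\rho)^2)$ achieve ratio $\rho$. The bound also survives the addition of $cn/\log n$ integer variables, provided that every solution has a lift satisfying the integrality conditions.

The proof is a lower bound on writing shifted unique disjointness as a sum of nonnegative matrices of low rank. A summand of rank larger than one can detect an intersection without revealing any information on disjoint inputs. We control this by merging coordinates into blocks and showing that the effects of different blocks are nearly additive.

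## 1 Introduction

### 1.1 Background

An extended formulation describes a feasible region as the projection of a simpler region in more variables. Yannakakis [17] showed that the number of linear inequalities needed is governed by the nonnegative rank of a slack matrix. Fiorini et al. [8] used this to prove that the correlation polytope $COR(n)=\mathrm{conv}\{bb^T: b\in\{0,1\}^n\}$ needs $2^{\Omega(n)}$ inequalities.

Clique is a linear optimization problem over $COR(n)$ in which only the objective depends on the graph. Braun et al. [3] proved lower bounds for approximating it within $n^{1/2-\epsilon}$. Braverman and Moitra [5] then proved that ratio $\rho$ requires $2^{\Omega(n/\rho)}$ inequalities, and Braun and Pokutta [4] simplified and generalized their argument.

For linear programs, this exponent is optimal up to a constant. One can cut the vertex set into $\rho$ parts and describe the correlation polytope of each part exactly, using about $\rho 2^{n/\rho}$ inequalities. We show that this construction is nearly optimal in a much larger class of formulations.

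### 1.2 Convex Constraints and Integer Variables

A *convex constraint of dimension $d$* requires $d$ affine functions of the variables to take their joint value in a given convex subset of $\mathbb R^d$. A linear inequality has dimension one. A semidefinite or copositive constraint of order $t$ has dimension $t(t+1)/2$.

**Question 1.1.** *How large must $d$ be before convex constraints of dimension $d$ help to approximate clique?*

Several lines of work go beyond linear inequalities.

- [7]: Fawzi and Parrilo prove that an exact description of $COR(n)$ by semidefinite blocks of fixed order $t$ needs exponentially many blocks. Their exponent is of order $n/(t3^t)$. This is the earlier result closest to ours.
- [15]: Saunderson shows that certain neighborly cones have no lift over finite products of cones with short chains of faces. Such nonexistence results do not apply to polytopes.
- [10, 11, 12]: Lee, Raghavendra and Steurer, followed by Kothari and Lin, prove lower bounds for general semidefinite programs. Pelleriti and Pokutta obtain $2^{\Omega(n)}$ for approximating stable set within any constant factor, even on a fixed graph. These results allow very large constraints of one particular kind, and are incomparable with ours.
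- [6, 16]: Cevallos, Weltge and Zenklusen transfer lower bounds from linear to mixed-integer linear formulations. Schade, Sinha and Weltge show that exact polynomial-size formulations of some stable set polytopes need $\Omega(n/\log^2 n)$ integer variables.

We allow arbitrary convex sets, polynomial approximation ratios and integer variables together. As in [3, 5], one formulation must serve all graphs. Every solution must extend to a feasible point, including the integrality conditions. Section 2 gives the precise definition.

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all $n\ge2$ and $\rho\ge1$. Suppose that a formulation for clique achieves a $\rho$-approximation with $m$ convex constraints of dimension $d\geq 1$ and at most $cn/\log n$ integer variables. Then*
$$\log m\ \ge\ \frac{cn}{\rho}-\sqrt d\,\log^2 n .$$
*In particular, if $d\le (cn/\rho)^2/(4\log^4 n)$, then $m\ge 2^{cn/(2\rho)}$.*

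For example, fix $\epsilon>0$ and let $\rho=n^{1-\epsilon}$. The bound $2^{\Omega(n^\epsilon)}$ of [5] then holds for arbitrary convex constraints of dimension $n^{2\epsilon}/\log^5 n$. This includes semidefinite and copositive blocks of order $n^\epsilon/\log^3 n$.

Braverman and Moitra point out that their bound leaves open linear programs with exponentially many inequalities, accessed through a separation oracle. Theorem 1.2 covers some of these. The number of inequalities is irrelevant if they fall into $m$ families, each of whose normal vectors span at most $d$ dimensions.

All three parameters are nearly optimal, by Proposition 2.2. Ratio $\rho$ is achieved by $O(n^2)$ constraints of dimension $O((n/\rho)^2)$, and also by $2^{O(n/\rho)}\mathrm{poly}(n)$ inequalities. With $n$ integer variables, $O(n^2)$ inequalities solve the problem exactly. We do not close the logarithmic gaps. In particular, the theorem gives nothing for $\rho\ge n/\log^2 n$.

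### 1.3 Many Intersections

The matrix behind these bounds equals $\rho$ on disjoint pairs $(a,b)$ and $\rho-1$ on pairs with one common element. Suppose it is a sum of nonnegative rank-one matrices. The insight of [5] is that a summand can favor disjoint pairs only by carrying information about them. The index of the summand carries at most $\log m$ bits.

This fails for larger rank. For $V\subseteq[n]$, the matrix $(1-|a\cap b\cap V|)^2$ is constant on disjoint pairs, so it carries no information about them. Yet it detects every unique intersection in $V$. Its rank is of order $|V|^2$. The linear function $1-|a\cap b\cap V|$ would do the same with rank only $|V|+1$, but it becomes negative.

To reach dimension about $(n/\rho)^2$, we therefore use nonnegativity on pairs with many intersections, although the matrix is not prescribed there. The proof has three steps.

- We rescale rows and columns to remove the effect that information accounts for. If $\log m\ll n/\rho$, one intersection still lowers a summand by about $1/\rho$ on average.
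- We show that the effects of intersections on two random blocks nearly add. The deviations from additivity are diagonal entries of matrices of rank $d$, and information bounds control the other entries.
- We merge blocks repeatedly. Additivity makes the effect double each time, while nonnegativity keeps it below one.

From [5] we take the partition of the coordinates into triples and the one-coordinate estimate. The conditioning that makes the players independent goes back to [2]. The telescoping of mutual information is the device used in correlation rounding [13].

## 2 Convex Formulations for Clique

We use the encoding of [3]. For a graph $G$ with $V(G)\subseteq[n]$, let $w(G)$ be the $n\times n$ matrix with $w_{ii}=1$ for $i\in V(G)$, with $w_{ij}=-1$ when $i\ne j$ are nonadjacent vertices of $G$, and with zeros elsewhere. The maximum of $\langle w(G),bb^T\rangle$ over $b\in\{0,1\}^n$ is the clique number $\omega(G)$.

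**Definition 2.1.** An *$(m,d,k)$-formulation* has variables $Y=(x,y)$, where $x\in\mathbb R^{n\times n}$ and $y$ has any finite dimension. It consists of

- any number of linear equations;
- $m\ge1$ constraints $\phi_r(Y)\in C_r$, where $\phi_r$ is an affine map to $\mathbb R^d$ and $C_r$ is convex;
- the requirement that $k$ specified variables be integers.

It *achieves a $\rho$-approximation* if every $x=bb^T$ extends to a feasible point, and every feasible point satisfies $\langle w(G),x\rangle\le\rho\,\omega(G)$ for every $G$.

**Proposition 2.2.** *Let $1\le\rho\le n$ and $t=\lceil n/\lfloor\rho\rfloor\rceil$. A $\rho$-approximation is achieved by formulations with each of the parameter triples*
$$(n+n^2,\ t^2,\ 0),\qquad (n2^t+n^2,\ 1,\ 0),\qquad (O(n^2),\ 1,\ n).$$

*Proof.* Partition $[n]$ into $\lfloor\rho\rfloor$ parts of size at most $t$. Require $x\ge0$ entrywise, and require each diagonal block of $x$ to lie in the correlation polytope of its part. Each block contributes at most $\omega(G)$ to the objective, and the other entries contribute at most zero. This gives the first triple. Writing each block as a convex combination of vertices gives the second. For the third, require $x_{ii}\in\{0,1\}$ and $x_{ij}\ge\max(0,x_{ii}+x_{jj}-1)$. $\square$

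The lower bound concerns the following extension of nonnegative rank. We identify binary strings with sets.

**Definition 2.3.** Let $\mathrm{rank}^+_d(M)$ be the least number of entrywise nonnegative matrices of rank at most $d$ that sum to $M$. A *$\rho$-disjointness matrix on $n$ elements* is a nonnegative matrix indexed by $a,b\in\{0,1\}^n$ with $M_{a,b}=\rho-a^Tb$ whenever $a^Tb\le1$.

The next lemma is the easy direction of the factorization theorems of [9, 17].

**Lemma 2.4.** *Let $Y_b$ be finitely many feasible points of an $(m,d,0)$-formulation. Let $f_a$ be affine functions that are nonnegative on all its feasible points. Then the matrix $(f_a(Y_b))_{a,b}$ has $\mathrm{rank}^+_{d+1}\le m$.*

*Proof.* Shrink $C_r$ to the polytope $\mathrm{conv}\{\phi_r(Y_b)\}_b$. The feasible region becomes a polyhedron that contains every $Y_b$. Apply Farkas' lemma to $f_a$ and group the inequalities by $r$. This gives $f_a(Y_b)=\sum_r \ell_{a,r}(\phi_r(Y_b))$, where $\ell_{a,r}$ is affine on $\mathbb R^d$ and nonnegative on the $r$th polytope. Any nonnegative constant term can be absorbed into $\ell_{a,1}$. The $r$th term is a nonnegative matrix of rank at most $d+1$. $\square$

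We now remove the integer variables. As in [6], this splits the problem into $n^{O(k)}$ pieces. We keep only one large piece, so the number of pieces does not multiply the size.

**Lemma 2.5.** *Let $c_0>0$ be a small constant and let $n$ be large. Suppose that an $(m,d,k)$-formulation with $k\le c_0n/\log n$ achieves a $\rho$-approximation. Then, for some $1\le\rho'\le3\rho$, there is a $\rho'$-disjointness matrix $M$ on $\lceil n/10\rceil$ elements with $\mathrm{rank}^+_{d+1}(M)\le m+k+1$.*

*Proof.* Choose a feasible point $Y_b$ above each $bb^T$, and let $z_b\in\mathbb Z^k$ be its vector of integer variables. Put $K=(k+1)n^2$. Keep only those $b$ for which $z_b$ lies in the most frequent residue class modulo $K$.

Let $j\le k$ be the affine dimension of the remaining vectors $z_b$. Choose $z_{b_0},\dots,z_{b_j}$ among them to span a simplex of maximum volume. By Cramer's rule, each remaining $z_b$ has barycentric coordinates $\mu_0(b),\dots,\mu_j(b)\in[-1,1]$. By the pigeonhole principle, there is a subfamily $\mathcal B$ on which every $\mu_l$ varies by at most $1/K$, with
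$$|\mathcal B|\ge 2^nK^{-k}(2K)^{-k-1}\ge2^{n/2}.$$

Fix $b^*\in\mathcal B$ and let $\eta=(j+1)/K\le n^{-2}$. For $b\in\mathcal B$ define
$$\lambda_l(b)=\frac1K+(1-\eta)\big(\mu_l(b^*)-\mu_l(b)\big),\qquad Y'_b=(1-\eta)Y_b+\sum_{l=0}^j\lambda_l(b)Y_{b_l}.$$
The $\lambda_l(b)$ are nonnegative and sum to $\eta$, so $Y_b'$ satisfies the equations and the convex constraints. Its integer variables take the value
$$z_{b^*}+\frac1K\sum_{l=0}^j(z_{b_l}-z_{b^*}).$$
This vector is integral and does not depend on $b$. Fixing the integer variables to it gives an $(m,d,0)$-formulation that contains every $Y_b'$.

Let $w_a$ be the objective of the edgeless graph on $a$. Then $\rho-\langle w_a,x\rangle$ is nonnegative on feasible points, and
$$\langle w_a,bb^T\rangle=2a^Tb-(a^Tb)^2\ge -n^2.$$
Apply Lemma 2.4 to these functions and the points $Y'_b$. Then add the $j+1$ nonnegative matrices $\lambda_l(b)\,(n^2+\langle w_a,b_lb_l^T\rangle)$, each of rank at most one, and divide by $1-\eta$. The result is the matrix
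$$\rho'-\langle w_a,bb^T\rangle\quad (a\subseteq[n],\ b\in\mathcal B),\qquad \rho'=\frac{\rho+\eta n^2}{1-\eta}\le3\rho,$$
written as a sum of at most $m+k+1$ nonnegative matrices of rank at most $d+1$.

Finally, $|\mathcal B|>\sum_{i<n/10}\binom ni$. By the Sauer–Shelah lemma [14], there is a set $A$ of size $\lceil n/10\rceil$ such that every subset of $A$ equals $b\cap A$ for some $b\in\mathcal B$. Keep the rows $a\subseteq A$ and one column for each subset of $A$. $\square$

## 3 A Method to Lower Bound Sums of Low-Rank Matrices

Let $M$ be a $\rho$-disjointness matrix on $n\ge30$ elements. Suppose that $M=\rho\sum_{r=1}^mL_r$, where each $L_r$ is nonnegative and has rank at most $d$. We write $f\lesssim g$ for $f\le Cg$ with an absolute constant $C$. We also write $|t|_*=\min(1,|t|)$, with $|\pm\infty|_*=1$.

Let $h$ be the largest power of two with $15h\le n$, and fix $5h$ disjoint triples in $[n]$. Alice's set $a$ and Bob's set $b$ will each consist of one element from every triple.

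**Definition 3.1.** A random *view of type $(\alpha,\beta)$* is obtained as follows. Choose a uniformly random disjoint pair $(a,b)$ of this form. Erase Alice's element in $\alpha$ random triples, and Bob's element in $\beta$ other random triples. The remaining triples are *intact*.

A *state* $\sigma$ consists of

- an index $r\in[m]$;
- a random view of type $(\alpha_1+\alpha_2,\beta_1+\beta_2)$, where $\alpha_1,\alpha_2,\beta_1,\beta_2$ are independent and uniform in $\{0,\dots,h-1\}$;
- a uniformly random list of $h$ distinct intact triples.

The symbol $\int$ denotes the sum over $r$ and the expectation over everything else.

Given a view, the erased elements are independent, and each has two equally likely values. In particular, $a$ and $b$ are independent given the view.

Subsets of $[h]$ will refer to positions in the list. Each listed triple has a third element that neither player holds. For $S,T\subseteq[h]$, move Alice to this element at the positions in $S$, and move Bob to it at the positions in $T$. Let $F_\sigma(S,T)$ be the resulting value of $L_r$, averaged over the erased elements. The *weight* of the state is $W(\sigma)=F_\sigma(\emptyset,\emptyset)$. The following properties are immediate.

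1. The matrix $F_\sigma$ is nonnegative and has rank at most $d$.
2. The sum of $F_\sigma(S,T)$ over $r$ is $1$ if $S\cap T=\emptyset$, and is $1-1/\rho$ if $|S\cap T|=1$.
3. For disjoint $S,T$, the moves produce another state $\sigma^{S,T}$, and the map $\sigma\mapsto\sigma^{S,T}$ preserves $\int$. If $P$ and $Q$ avoid $S\cup T$, then $F_{\sigma^{S,T}}(P,Q)=F_\sigma(S\cup P,T\cup Q)$.

Thus $\mathbf E f=\int Wf$ is an expectation under a probability measure. Since $W$ does not depend on the list, the list is in uniformly random order under this measure too.

We need two information bounds. The first concerns a move on one set.

**Lemma 3.2.** *Fix $S\subseteq[h]$, and let $\sigma'$ be either $\sigma^{S,\emptyset}$ or $\sigma^{\emptyset,S}$.*

*(a) We have $\int\big(\sqrt{W(\sigma)}-\sqrt{W(\sigma')}\big)^2\le 4\frac{|S|}h\ln m$.*

*(b) Fix $P,Q\subseteq[h]\setminus S$ and put $\theta=W/(W+F(P,Q))$, with $0/0=0$. Then*
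$$\int\min\big(W(\sigma),W(\sigma')\big)\,\big(\theta(\sigma)-\theta(\sigma')\big)^2\le 4\frac{|S|}h .$$

*Proof.* Suppose that Alice moves, and let $s=|S|$ and $J=F(P,Q)$. In (a), take $P=Q=\emptyset$. Let $\Phi(W,J)$ be a convex function whose sum over $r$ always lies in a fixed interval of length $\ell$. Let $H(\alpha,\beta)$ be the expectation of this sum for a view of type $(\alpha,\beta)$, with the positions in $P\cup Q$ assigned to distinct random intact triples.

Erase Alice's elements at the positions in $S$. This gives a random view of type $(\alpha+s,\beta)$. Its pair $(W,J)$ is the average over the $2^s$ equally likely ways to restore those elements. The map $\sigma\mapsto\sigma'$ permutes these restorations. Write $W',J'$ for the values at $\sigma'$. For a fixed type $(\alpha,\beta)$, Jensen's inequality shows that the gap
$$\tfrac12\Phi(W,J)+\tfrac12\Phi(W',J')-\Phi\big(\tfrac{W+W'}2,\tfrac{J+J'}2\big)$$
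has integral at most $H(\alpha,\beta)-H(\alpha+s,\beta)$. The average of this difference over $\alpha_1$ telescopes to
$$\frac1h\sum_{u=0}^{s-1}\big[H(u+\alpha_2,\beta)-H(u+\alpha_2+h,\beta)\big]\le\frac{s\ell}h .$$
All these types leave enough intact triples, because $s+|P\cup Q|\le h$.

For (a), take $\Phi=W\ln W$ and $\ell=\ln m$. The gap is at least $(W-W')^2/(4(W+W'))$, and hence at least $\frac14(\sqrt W-\sqrt{W'})^2$.

For (b), take $\Phi=W^2/(W+J)$ and $\ell=1$. With $t=W+J$ and $t'=W'+J'$, the gap equals $\frac{tt'}{2(t+t')}(\theta-\theta')^2$. This is at least $\frac14\min(W,W')(\theta-\theta')^2$. $\square$

The second bound says that moves on two disjoint sets act almost multiplicatively. If different players make the moves, the error depends on $d$ and not on $m$.

**Lemma 3.3.** *Fix disjoint $S,T\subseteq[h]$ and assign each of them to a player. Let $w_{00}=W(\sigma)$. Let $w_{10},w_{01},w_{11}$ be the weights after the assigned players move on $S$, on $T$, and on both. Let $\mathcal A$ be the event that $w_{10}/w_{00}$ and $w_{01}/w_{00}$ lie in $[1/e,e]$. Then*
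$$\mathbf E\left[\mathbf 1_{\mathcal A}\left|\ln\frac{w_{00}w_{11}}{w_{10}w_{01}}\right|_*^2\right]\lesssim\frac{|S||T|}{h^2}\cdot\begin{cases}\ln d&\text{if the players differ,}\\ \ln m&\text{if they are the same.}\end{cases}$$

*Proof.* Erase the assigned players' elements on $S$ and $T$. Fix $r$, the list and this coarser view. Let $w(x,y)$ be the weight after restoring $x$ on $S$ and $y$ on $T$. Denote the row, column and overall averages by $w(x,\cdot)$, $w(\cdot,y)$ and $\bar w$. We may assume $\bar w>0$.

Let $I$ be the mutual information, in nats, of the distribution proportional to $w$. Put $g(x,y)=\sqrt{w(x,\cdot)w(\cdot,y)/\bar w}$. Squared Hellinger distance is at most relative entropy, so the average of $(\sqrt w-g)^2$ is at most $\bar wI$.

Each $w_{ij}$ is a uniformly random entry of this table. Write the sum of $(\sqrt w-g)^2$ over these four entries as $\epsilon^2w_{00}$. Then $\mathbf E\epsilon^2\le4\int\bar wI$.

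Suppose that $\mathcal A$ holds and $\epsilon$ is below a small constant. Then $g=(1\pm O(\epsilon))\sqrt w$ at the first three entries. Since $g$ has rank one, its value at the fourth is $(1\pm O(\epsilon))\sqrt{w_{10}w_{01}/w_{00}}$. The same then holds for $\sqrt{w_{11}}$. So the truncated logarithm in the statement is $O(\epsilon)$, which is also trivially true for larger $\epsilon$.

It remains to bound $\int\bar wI$. Define $H$ as in the previous proof, with $\Phi=W\ln W$, and let $s=|S|$ and $t=|T|$. If Alice moves on $S$ and Bob on $T$, the integral at type $(\alpha,\beta)$ is
$$\Delta_{s,t}(\alpha,\beta)=H(\alpha,\beta)-H(\alpha+s,\beta)-H(\alpha,\beta+t)+H(\alpha+s,\beta+t).$$
Its average over $\alpha_1$ and $\beta_1$ telescopes to
$$\frac1{h^2}\sum_{u=0}^{s-1}\sum_{v=0}^{t-1}\Delta_{h,h}(u+\alpha_2,v+\beta_2).$$
Each $\Delta_{h,h}$ is in turn an average of mutual informations of tables of rank at most $d$.

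A joint distribution $\pi$ of rank at most $d$ has mutual information at most $\ln d$. Indeed, the matrix $\pi_{xy}/\sqrt{\pi_x\pi_y}$ has operator norm at most one by Cauchy–Schwarz. Its squared Frobenius norm is therefore at most $d$, and Jensen's inequality gives $I\le\ln\sum_{x,y}\pi_{xy}^2/(\pi_x\pi_y)\le\ln d$. This proves the first case.

If Alice makes both moves, average over $\alpha_1$ and $\alpha_2$ instead. The result is
$$\frac1{h^2}\sum_{u=0}^{s-1}\sum_{v=0}^{t-1}\big[H(u+v,\beta)-2H(u+v+h,\beta)+H(u+v+2h,\beta)\big]\le\frac{2st}{h^2}\ln m .$$
The remaining assignments are symmetric. $\square$

We now rescale $F$ and define the quantity that will be followed as blocks merge.

**Definition 3.4.** For a state with $W>0$, let $p(S)=F(S,\emptyset)/W$ and $q(S)=F(\emptyset,S)/W$. Call $S$ *tame* if both numbers lie in $[1/e,e]$, and *wild* otherwise. For tame $S$ and $T$, put
$$R(S,T)=\frac{F(S,T)}{W\,p(S)\,q(T)},\qquad \Lambda(S)=R(S,S).$$
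The *dyadic intervals* are those obtained from $[h]$ by repeated halving, including $[h]$ itself. For a dyadic interval $S$, let $Z(S)=e^{1-\Lambda(S)}$ if $S$ and all its dyadic subintervals are tame. Otherwise let $Z(S)=0$.

The matrix $R$ has rank at most $d$ and satisfies $R(\emptyset,T)=1$. Since $L_r$ is nonnegative, we have $0\le Z(S)\le e$, however large $S$ is.

**Lemma 3.5.** *For every $i\in[h]$, we have $\mathbf E Z(\{i\})\ge1+\frac1\rho-O\big(\frac{\ln m}h\big)$.*

*Proof.* Write $F_{10}=F(\{i\},\emptyset)$, $F_{01}=F(\emptyset,\{i\})$ and $F_{11}=F(\{i\},\{i\})$. Let $\tau=(\sqrt{F_{10}}-\sqrt W)^2+(\sqrt{F_{01}}-\sqrt W)^2$. We claim that
$$F_{10}+F_{01}-F_{11}\le WZ(\{i\})+O(\tau),$$
where $WZ$ is read as zero if $W=0$. Integrating the claim proves the lemma, by property 2 and Lemma 3.2(a).

If $W=0$ or $\{i\}$ is wild, then $W\lesssim\tau$. In this case $F_{10}+F_{01}\le4W+2\tau\lesssim\tau$.

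Otherwise, use the inequality $tu\le e^u+t\ln t-t\le e^u+(t-1)^2-1$ with $t=pq$ and $u=1-\Lambda$. It gives
$$\begin{aligned}p+q-pq\Lambda&=1-(p-1)(q-1)+pq(1-\Lambda)\\&\le e^{1-\Lambda}+(pq-1)^2-(p-1)(q-1).\end{aligned}$$
The last two terms are $O(\tau/W)$, because $p,q\in[1/e,e]$. $\square$

If the summands have rank one, then $\Lambda=1$ and $Z\le1$. Lemma 3.5 then gives the bound $\ln m=\Omega(n/\rho)$ of [5]. For larger rank we need two further lemmas, which are proved in Sections 4 and 5.

For disjoint $U,V$ such that $U$, $V$ and $U\cup V$ are tame, define the *defect*
$$\delta(U,V)=\Lambda(U\cup V)-\Lambda(U)-\Lambda(V)+1 .$$
Call the pair *$\lambda$-good* if these three sets are tame and $\Lambda(U),\Lambda(V)\le\lambda$.

**Lemma 3.6 (Main).** *Let $U,V$ be distinct dyadic intervals of size $s$, and let $\lambda\ge1$. Then*
$$\mathbf E\big[\mathbf 1_{\{U,V\}\text{ is }\lambda\text{-good}}\ |\delta(U,V)|_*\big]\lesssim\lambda^2\,\frac sh\sqrt{d\ln (2d)} .$$

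A dyadic interval is *minimally wild* if it is wild and all its proper dyadic subintervals are tame.

**Lemma 3.7.** *The number $N$ of minimally wild intervals satisfies $\mathbf EN\lesssim\ln m+\ln^2h$.*

These lemmas give the lower bound for matrices.

**Theorem 3.8.** *Let $M$ be a $\rho$-disjointness matrix on $n\ge30$ elements with $\mathrm{rank}_d^+(M)\le m$. Then*
$$\frac n\rho\lesssim\ln m+\sqrt{d\ln(2d)}\,\ln n+\ln^2n .$$

*Proof.* For a dyadic interval $S$ of size $s$, let $z_s=\mathbf EZ(S)$, and let $\nu_s$ be the probability that $S$ is minimally wild. Both depend only on $s$, since the list is in random order.

Let $s\le h/2$, and consider the $g=h/s$ dyadic intervals of size $s$. Since $(Z-1)^2<3$,
$$\sum_{U\ne V}(Z(U)-1)(Z(V)-1)\ge-\sum_U(Z(U)-1)^2\ge-3g .$$
The $g(g-1)$ terms on the left have the same expectation. Therefore
$$\mathbf E[Z(U)Z(V)]\ge2z_s-1-6s/h.\tag{1}$$

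Now let $U,V$ be the halves of a dyadic interval $S$. We bound $Z(U)Z(V)-Z(S)$ from above. It is at most zero unless both $Z(U)$ and $Z(V)$ are positive, so assume they are.

If $S$ is wild, then it is minimally wild, and the difference is at most $e^2$. If $S$ is tame, then $Z(S)=Z(U)Z(V)e^{-\delta(U,V)}$. Let $\lambda$ be the least positive integer for which the pair is $\lambda$-good. Then
$$Z(U)Z(V)-Z(S)\le Z(U)Z(V)\,|\delta(U,V)|_*\le e^{3-\lambda}|\delta(U,V)|_* .$$
Sum Lemma 3.6 over $\lambda$ with these weights and combine the result with (1). This gives
$$z_{2s}-1\ge2(z_s-1)-e^2\nu_{2s}-O\Big(\frac sh\sqrt{d\ln(2d)}\Big).$$
Multiply by $h/(2s)$ and sum over $s=1,2,4,\dots,h/2$. Since $\sum_s(h/s)\nu_s=\mathbf EN$, we obtain
$$h(z_1-1)\le(z_h-1)+e^2\,\mathbf EN+O\big(\sqrt{d\ln(2d)}\,\ln h\big).$$
Finally, $z_h\le e$ and $h>n/30$. Lemmas 3.5 and 3.7 complete the proof. $\square$

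*Proof of Theorem 1.2.* If $n$ is bounded or $d>n^2$, the statement is trivial for a small enough $c$. Otherwise, Lemma 2.5 and Theorem 3.8 give
$$\frac n\rho\lesssim\ln(m+k+1)+\sqrt{(d+1)\ln(2d+2)}\,\ln n+\ln^2n\lesssim\log m+\sqrt d\,\log^2n .\qquad\square$$

## 4 The Typical Defect

This section proves the main lemma. The trace of a matrix of rank $d$ is at most $\sqrt d$ times its Frobenius norm. This is a standard way to bound rank from below (see [1]). Our matrices may have a few very large entries, so we need a truncated version.

**Lemma 4.1.** *Let $A$ be a real square matrix of rank at most $d$, and let $\Sigma=\sum_{i,j}|A_{ij}|_*^2$. Then $\sum_i|A_{ii}|_*\le3\sqrt{d\Sigma}$.*

*Proof.* Let $\tau=\sum_i|A_{ii}|_*$, and let $\Sigma'$ be the off-diagonal part of $\Sigma$. Delete every index whose row has an off-diagonal entry of absolute value above one. At most $\Sigma'$ indices are deleted. In the remaining principal submatrix, multiply each row by a number in $[-1,1]$ so that its diagonal entry becomes $|A_{ii}|_*$. The resulting matrix $A'$ satisfies
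$$\tau\le\mathrm{tr}A'+\Sigma',\qquad \mathrm{tr}A'\le\sqrt d\,\|A'\|_F,\qquad\|A'\|_F^2\le\min(\Sigma,\ \mathrm{tr}A'+\Sigma').$$
One consequence is $\tau\le\sqrt{d\Sigma}+\Sigma$, which proves the lemma when $\Sigma\le d$.

Another consequence is $\mathrm{tr}A'\le\frac12(d+\mathrm{tr}A'+\Sigma')$, and hence $\tau\le d+2\Sigma'$. If $\Sigma>d$, apply this last inequality to a random principal submatrix that keeps each index independently with probability $\gamma=\sqrt{d/\Sigma}$. Taking expectations gives $\gamma\tau\le d+2\gamma^2\Sigma=3d$. $\square$

Next we estimate the entries of $R$. For fixed disjoint $S$ and $T$, Lemma 3.3 gives
$$\mathbf E\big[\mathbf 1_{S,T\text{ tame}}\ |R(S,T)-1|_*^2\big]\lesssim\frac{|S||T|}{h^2}\ln d .\tag{2}$$
When the row set and the column set overlap, the entry is close to the value of $\Lambda$ on the overlap.

**Lemma 4.2.** *Fix pairwise disjoint $U,S,T\subseteq[h]$ and $\lambda\ge1$. Let $\mathcal A$ be the event that $U$, $S$, $T$, $U\cup S$ and $U\cup T$ are tame and $\Lambda(U)\le\lambda$. Then*
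$$\mathbf E\big[\mathbf 1_{\mathcal A}\,|R(U\cup S,U\cup T)-\Lambda(U)|_*^2\big]\lesssim\lambda^4\,\frac{|S|+|T|}h\,\ln(2d).$$

*Proof.* By (2), the part of $\mathcal A$ on which $|R(S,T)-1|>1/2$ contributes no more than the claimed bound. Let $\mathcal A'$ be the rest of $\mathcal A$. Put
$$\sigma_0=\sigma,\qquad\sigma_1=\sigma^{S,\emptyset},\qquad\sigma_2=\sigma^{\emptyset,T},\qquad\sigma_3=\sigma^{S,T}.$$
On $\mathcal A'$, all four states have weight at least $W(\sigma)/(2e^2)$. Let $p_j,q_j,v_j$ be the values of $F(U,\emptyset)/W$, $F(\emptyset,U)/W$ and $F(U,U)/W$ at $\sigma_j$. By property 3,
$$\Lambda(U)=\frac{v_0}{p_0q_0},\qquad R(U\cup S,U\cup T)=\frac{v_3}{p_1q_2}\,R(S,T).\tag{3}$$

Write $\vartheta(t)=1/(1+t)$, and set
$$\begin{aligned}\epsilon={}&|R(S,T)-1|+|\vartheta(p_0)-\vartheta(p_1)|+|\vartheta(q_0)-\vartheta(q_2)|\\&+|\vartheta(v_0)-\vartheta(v_1)|+|\vartheta(v_1)-\vartheta(v_3)|.\end{aligned}$$
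The first term is controlled by (2). The other four are controlled by Lemma 3.2(b) and the lower bound on the weights. For the last term, we apply that lemma at $\sigma_1$, which property 3 allows. Hence
$$\mathbf E[\mathbf 1_{\mathcal A'}\,\epsilon^2]\lesssim\frac{|S|+|T|}h\ln(2d).$$

On $\mathcal A'$ we have $p_0,q_0\in[1/e,e]$ and $v_0\le e^2\lambda$. If $\lambda\epsilon$ is below a small constant, inverting $\vartheta$ gives
$$|p_1-p_0|+|q_2-q_0|\lesssim\epsilon,\qquad|v_3-v_0|\lesssim\lambda^2\epsilon .$$
The two quantities in (3) then differ by $O(\lambda^2\epsilon)$. For larger $\epsilon$, their truncated difference is at most $1\lesssim\lambda\epsilon$. Squaring and taking expectations proves the lemma. $\square$

*Proof of Lemma 3.6.* Call the $g=h/s$ dyadic intervals of size $s$ *blocks*, and write *good* for $\lambda$-good. We express the defect through diagonal entries of matrices of rank at most $d$.

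Let $A$ have rows and columns indexed by the good pairs of blocks. In row $\{U,V\}$ and column $\{U',V'\}$, with $T=U'\cup V'$, its entry is
$$R(U\cup V,T)-R(U,T)-R(V,T)+R(\emptyset,T).$$
For each block $V$, let $B^V$ have rows and columns indexed by the blocks that form a good pair with $V$, and let
$$B^V_{U,U'}=R(U,U'\cup V)-R(U,U').$$
These matrices are obtained from $R$ by selecting and combining rows and columns, so each has rank at most $d$. For a good pair,
$$\delta(U,V)=A_{\{U,V\},\{U,V\}}+B^V_{U,U}+B^U_{V,V}.\tag{4}$$

We estimate $\mathbf E\sum_{i,j}|A_{ij}|_*^2$ entry by entry, counting an entry as zero when its row or column is absent.

- **Case: the two pairs share no block.** There are $O(g^4)$ such entries. Applying (2) to the first three terms shows that each contributes $O(g^{-2}\ln d)$.
- **Case: they share one block.** There are $O(g^3)$ such entries. For pairs $\{U,V\}$ and $\{U,V'\}$, the entry equals
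$$\big[R(U\cup V,U\cup V')-\Lambda(U)\big]-\big[R(U,U\cup V')-\Lambda(U)\big]-\big[R(V,U\cup V')-1\big].$$
Lemma 4.2 applies to the first two brackets, and (2) applies to the third. Each entry contributes $O(\lambda^4g^{-1}\ln(2d))$.
- **Case: they are equal.** There are $O(g^2)$ such entries, and each contributes at most one.

The total is $O(\lambda^4g^2\ln(2d))$. Lemma 4.1 and Jensen's inequality give
$$\mathbf E\sum_i|A_{ii}|_*\lesssim\lambda^2g\sqrt{d\ln(2d)}.$$

In $B^V$, each off-diagonal entry contributes $O(g^{-2}\ln d)$, by (2). Each diagonal entry contributes $O(\lambda^4g^{-1}\ln(2d))$, by Lemma 4.2 with $S=\emptyset$ and $T=V$. The total is $O(\lambda^4\ln(2d))$. Applying Lemma 4.1 and summing over $V$ gives
$$\mathbf E\sum_V\sum_U|B^V_{U,U}|_*\lesssim\lambda^2g\sqrt{d\ln(2d)}.$$

By (4), the expected sum of $|\delta(U,V)|_*$ over all good pairs obeys the same bound. The $\binom g2\ge g^2/4$ pairs contribute equally, because the list is in random order. Dividing by their number proves the lemma. $\square$

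## 5 Counting Wild Intervals

It remains to prove Lemma 3.7. Applying Lemma 3.2(a) at each scale separately would give $O(\ln m\,\ln h)$, which would cost a logarithm in the exponent of Theorem 1.2. We avoid this loss by treating all scales together.

Let $X(S)=\ln p(S)$. Call a dyadic interval $S$ *critical* if $|X(S)|>1$ and $|X|\le1$ on all its proper dyadic subintervals. Critical intervals are pairwise disjoint. Every minimally wild interval is critical for $p$ or for $q$, so by symmetry it suffices to count those for $p$.

Let $x_i=X(\{i\})$ if this number lies in $[-1,1]$, and let $x_i=0$ otherwise. Let $\bar x$ be the average of the $x_i$, put $\xi_i=x_i-\bar x$, and set $\gamma=1/100$. In the sums below, $S$ ranges over the dyadic intervals of size at least two, and $U,V$ are the halves of $S$. Define
$$\begin{aligned}
N_1&=\textstyle\sum_i|X(\{i\})|_*^2,\\
N_2&=\textstyle\sum_S\mathbf 1_{|X(U)|,|X(V)|\le1}\ |X(S)-X(U)-X(V)|_*,\\
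N_3&=\text{the largest number of disjoint intervals on each of which }\textstyle|\sum_i\xi_i|\ge\gamma,\\
N_4&=\textstyle\sum_S\big(\sqrt{p(S)}-\sqrt{p(U)}-\sqrt{p(V)}+1\big)^2 .
\end{aligned}$$

**Claim 5.1.** *There are at most $N_1+N_2/\gamma+N_3+N_4/\gamma^2$ critical intervals.*

*Proof.* A critical singleton contributes one to $N_1$. Let $S$ be a larger critical interval, with halves $U$ and $V$. If the terms of $N_2$ that belong to $S$ and its subintervals sum to at least $\gamma$, charge $S$ to $N_2$. If $|\sum\xi_i|\ge\gamma$ on one of $S,U,V$, charge it to $N_3$.

Otherwise $|X(S')-|S'|\bar x|<2\gamma$ for each $S'\in\{S,U,V\}$. Since $|X(S)|>1$, both $|X(U)|$ and $|X(V)|$ exceed $1/2-3\gamma$. It follows that
$$\big|(\sqrt{p(U)}-1)(\sqrt{p(V)}-1)\big|>0.04 .$$
Also $|X(S)-X(U)-X(V)|<\gamma$, so
$$\big|\sqrt{p(S)}-\sqrt{p(U)p(V)}\big|\le e(e^{\gamma/2}-1)<0.02 .$$
Thus $S$ contributes more than $\gamma^2$ to $N_4$. $\square$

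**Claim 5.2.** *We have $\mathbf EN_1\lesssim\ln m$ and $\mathbf EN_2\lesssim\sqrt{\ln m}\,\ln h$.*

*Proof.* The first bound follows from Lemma 3.2(a), since $|\ln p|_*\lesssim|\sqrt p-1|$. For the second, apply Lemma 3.3 with both sets assigned to Alice, followed by Cauchy–Schwarz. An interval of size $2s$ contributes $O((s/h)\sqrt{\ln m})$, so each scale contributes $O(\sqrt{\ln m})$. $\square$

**Claim 5.3.** *We have $\mathbf EN_3\lesssim1+\ln m$.*

*Proof.* Condition on everything except the order of the list. Then $(\xi_i)$ is a random permutation of fixed numbers that sum to zero. Let $v=\sum_i\xi_i^2\le N_1$ and $\Xi_t=\xi_1+\dots+\xi_t$. The conditional mean of $\xi_{t+1}$ is $-\Xi_t/(h-t)$. Hence
$$\Xi_t=\mu_t-\sum_{u<t}\frac{\Xi_u}{h-u},$$
where $\mu_t$ is a martingale with $\mu_0=0$ and $\mathbf E\mu_h^2\le v$. For $u<h$ we have
$$\mathbf E\,\Xi_u^2=v\,\frac{u(h-u)}{h(h-1)}\le v\,\frac{h-u}h .$$
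So the drift term has expected total variation at most $\sum_{u<h}\sqrt{v/(h(h-u))}\le2\sqrt v$.

On each interval counted by $N_3$, either the drift or the martingale changes by at least $\gamma/2$. The expected number of intervals of the first kind is $O(\sqrt v)$.

For the second kind, start at time zero and stop whenever the martingale has moved by at least $\gamma/4$ since the previous stop. Each such interval contains a stop. The stopped increments are orthogonal, so the expected number of stops is at most $16v/\gamma^2$.

The conditional expectation of $N_3$ is therefore $O(1+N_1)$, and Claim 5.2 finishes the proof. $\square$

**Claim 5.4.** *We have $\mathbf EN_4\le8\ln m$.*

*Proof.* Let $\psi_S=\sqrt{W(\sigma^{S,\emptyset})}$, and let $D(s)=\int(\psi_S-\psi_\emptyset)^2$ for $|S|=s$. Alice's moves are commuting involutions that preserve $\int$. Therefore $\int\psi_S\psi_T=1-D(|S\triangle T|)/2$. For disjoint $U,V$ of size $s$, expanding the square gives
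$$\int(\psi_{U\cup V}-\psi_U-\psi_V+\psi_\emptyset)^2=4D(s)-2D(2s).$$
The sum over $s=1,2,4,\dots,h/2$ now telescopes:
$$\mathbf EN_4\le\sum_s\frac h{2s}\big(4D(s)-2D(2s)\big)=2h\sum_s\Big(\frac{D(s)}s-\frac{D(2s)}{2s}\Big)\le2hD(1).$$
By Lemma 3.2(a), this is at most $8\ln m$. $\square$

Together, the four claims give $\mathbf EN\lesssim1+\ln m+\sqrt{\ln m}\,\ln h\lesssim\ln m+\ln^2h$. This proves Lemma 3.7 and completes the proof of Theorem 1.2.
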